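# Exact LL1 super-resolution and unmixing under unknown polynomial spectral variability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Prévost et al. proved that a coupled LL1 decomposition recovers a super-resolution image and its materials when the multispectral image is an unknown linear function of the abundances. We replace this function by an unknown polynomial map, for noiseless data and generic abundance maps. For every map whose coefficients satisfy explicit independence conditions, recovery holds under a weaker rank inequality than theirs, after setting aside a number of rows and columns that does not grow with the image. For generic maps, large rank and degree, and bounded aspect ratio, we also bound how many coefficients the map may have. Under two conditions on the rank, the bound is a constant fraction of the number of pixels. When there are no more multispectral bands than materials, it is asymptotically sharp for every separable spatial degradation of full rank.**

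***Index Terms*—Hyperspectral super-resolution, spectral variability, nonlinear mixing, block-term decomposition, identifiability.**

## I. Introduction

### A. Background

Hyperspectral super-resolution (HSR) combines a hyperspectral image (HSI), which has few pixels, with a multispectral image (MSI), which has few bands. Its target is a super-resolution image (SRI) with the pixels of the second and the bands of the first. Exact recovery has been established for coupled canonical polyadic [2] and Tucker [3] models, and for block terms of ranks $(L,L,1)$, called LL1 terms [4], [5]. The LL1 factors are abundance maps and spectra, so this last model also unmixes the scene.

The two images are often taken on different dates. Borsoi et al. [6] modeled the resulting change by a tensor of low multilinear rank, without unmixing. Prévost et al. [1] kept the LL1 structure and gave each of the $R$ materials a new, unknown spectrum in the MSI. For an $I\times J\times K_M$ MSI and an HSI with $I_H\times J_H$ pixels, their Theorem III.1 gives generic recovery if $I_HJ_H\ge LR$, $IJ\ge L^2R$ and

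$$\min(\lfloor I/L\rfloor,R)+\min(\lfloor J/L\rfloor,R)+\min(K_M,R)\ge 2R+2. \tag{1}$$

The proof applies a uniqueness theorem of [7] to the MSI. The stronger results of Domanov and De Lathauwer [8] can be used instead. They require $(I-L)(J-L)\ge R$ when $K_M\ge R$, and a spatial dimension larger than $(R-1)L$ otherwise. More recent guarantees cover endmember variability within one SRI [9] and unregistered images [10].

All these guarantees need the MSI to be a low-rank tensor. Multiple scattering or a nonlinear sensor response makes a pixel depend nonlinearly on its abundances [11], and this destroys low rank: the entrywise product of two maps of rank 20 can have rank 400. Identifiability is known for single nonlinear mixtures with invertible band-wise distortions and sum-to-one abundances [12], [13]. We know of no HSR guarantee that allows an unknown nonlinear relation between the two images.

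Here each MSI pixel is an unknown polynomial function of its abundances, with $N$ coefficients per band. We prove two results.

- **Theorem III.1** holds at finite sizes, for every polynomial map that satisfies explicit independence conditions. These include the generic linear maps of [1]. After at most $K_MN+1$ rows and columns are set aside, it needs only a rank inequality weaker than (1).
- **Theorem III.2** concerns generic maps, large rank and degree, and bounded aspect ratio. Under two conditions on the rank, $N$ may be a constant fraction of $IJ$. For $K_M\le R$, including a single panchromatic band, we determine this fraction asymptotically.

Several tools come from earlier work. Spending spare generic data to pass from finitely many solutions to one is familiar for secant varieties [14] and matrix completion [15]. We also use the completion matroid [16], Edmonds' base packing theorem [17], and a variant of the coning operation of rigidity theory [18].

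The rest of this section collects preliminaries. Section II gives the model and Section III the recovery results. Two lemmas are proved in the appendices.

### B. Definitions and notations

We keep the notation of [1]: $\otimes$ is the outer product and $\bullet_p$ the mode-$p$ product. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. A *line* is a row or a column, and $\nabla f$ is the Jacobian matrix of $f$.

A tuple is *generic* over a field if its entries are algebraically independent over that field. Over a countable subfield of $\mathbb R$, almost every real tuple is generic. We use two standard facts [19, Ch. VIII].

1. The value of a polynomial map at a generic point has transcendence degree (trdeg) equal to the maximal rank of the Jacobian matrix.
2. Two algebraically independent extensions $\mathbb A,\mathbb B\subset\mathbb C$ of an algebraically closed field $\Bbbk$ are linearly disjoint. That is, the multiplication map $\mathbb A\otimes_\Bbbk\mathbb B\to\mathbb C$ is injective.

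### C. Tangent spaces of LL1 terms

For subspaces $\mathcal A\subset\mathbb R^I$ and $\mathcal B\subset\mathbb R^J$, put

$$T(\mathcal A,\mathcal B)=\mathcal A\otimes\mathbb R^J+\mathbb R^I\otimes\mathcal B,\qquad \delta(x,y)=xy-(x-L)_+(y-L)_+ .$$

The space $T(\mathcal A,\mathcal B)$ is the kernel of the projection onto $(\mathbb R^I/\mathcal A)\otimes(\mathbb R^J/\mathcal B)$. If $\mathcal A,\mathcal B$ are the column spaces of $\mathbf A\in\mathbb R^{I\times L}$ and $\mathbf B\in\mathbb R^{J\times L}$, both of rank $L$, it is the tangent space to the rank-$L$ matrices at $\mathbf A\mathbf B^{\mathsf T}$.

**Property 1.** *For generic $\mathbf A,\mathbf B$, the space $T=T(\mathcal A,\mathcal B)$ satisfies the following.*

*(a) Its restriction to an $x\times y$ submatrix has dimension $\delta(x,y)$.*

*(b) Its elements supported on that submatrix form a space of dimension $xy-\min(x,I-L)\min(y,J-L)$.*

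*(c) If $\mathbf M\in T$ vanishes on $\mathcal I\times\mathcal J$, with $|\mathcal I|\ge L$, and at $L$ entries of $\{i\}\times\mathcal J$, then it vanishes on $\{i\}\times\mathcal J$. The same holds for columns.*

Parts (a) and (b) follow from the description as a kernel. For (c), row $i$ of $\mathbf A$ is a combination of the rows in $\mathcal I$. Hence $\mathbf M(i,\mathcal J)$ lies in the column space of $\mathbf B(\mathcal J,:)$, and any $L$ rows of $\mathbf B$ are independent.

**Property 2.** *If $L\le n$, there are $R$ subsets of $[n]$ of size $L$ that cover each element at most $\lceil RL/n\rceil$ times.*

Consecutive intervals modulo $n$ have this property.

**Property 3.** *Consider a homogeneous linear system in $\mathbf M_r\in T(\mathcal A_r,\mathcal B_r)$, $r\in[R]$, and possibly other unknowns. Suppose that its coefficients are polynomial in matrices $\mathbf S_r$ and in other parameters. For generic parameters and generic $\mathbf S_r=\mathbf A_r\mathbf B_r^{\mathsf T}$, the dimension of its solution space is at most the dimension obtained with any parameters, any $L$-dimensional $\mathcal A_r,\mathcal B_r$ and any $\mathbf S_r\in\mathcal A_r\otimes\mathcal B_r$.*

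Indeed, write $\mathbf S_r=\mathbf A_r\mathbf W_r\mathbf B_r^{\mathsf T}$ and $\mathbf M_r=\mathbf X_r\mathbf B_r^{\mathsf T}+\mathbf A_r\mathbf Y_r^{\mathsf T}$. The rank of the system is maximal at generic points, where $\mathbf W_r$ can be absorbed into $\mathbf A_r$.

## II. Proposed model

### A. Degradation and mixing model

The scene contains $R\ge2$ materials, with spectra $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]\in\mathbb R^{K\times R}$ and abundance maps $\mathbf S_r=\mathbf A_r\mathbf B_r^{\mathsf T}$. Here $\mathbf A_r\in\mathbb R^{I\times L}$ and $\mathbf B_r\in\mathbb R^{J\times L}$, and from now on $\mathbf A,\mathbf B$ denote their concatenations. The SRI and the noiseless HSI are

$$\mathcal Z=\sum_{r=1}^R\mathbf S_r\otimes\mathbf c_r,\qquad \mathcal Y_H=\sum_{r=1}^R(\mathbf P_1\mathbf S_r\mathbf P_2^{\mathsf T})\otimes\mathbf c_r. \tag{2}$$

Throughout, $\mathbf P_1\in\mathbb R^{I_H\times I}$ and $\mathbf P_2\in\mathbb R^{J_H\times J}$ are known and have full row rank, and

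$$I_H<I,\qquad J_H<J,\qquad I_HJ_H\ge R,\qquad 2\le L\le\min(I,J).$$

The tangent directions of a generic abundance map that the spatial degradation annihilates form a space of dimension

$$\Delta=\delta(I,J)-\delta(I_H,J_H)>0 .$$

### B. Modeling nonlinear spectral variability

Let $\mathbf s(e)=(\mathbf S_1(e),\dots,\mathbf S_R(e))$ be the abundance vector of pixel $e=(i,j)$. On the date of the MSI, this pixel has spectrum $\tilde f(\mathbf s(e))$, where $\tilde f$ is a polynomial map of degree at most $D$. These spectra form a second SRI $\widetilde{\mathcal Z}$. With spectral response $\mathbf P_3$ and $f=\mathbf P_3\tilde f$, the MSI $\widetilde{\mathcal Z}\bullet_3\mathbf P_3$ is

$$\mathcal Y_M(e,:)=f(\mathbf s(e)),\qquad f(\mathbf s)=\sum_{|\alpha|\le D}\mathbf g_\alpha\mathbf s^\alpha,\qquad \mathbf g_\alpha\in\mathbb R^{K_M}. \tag{3}$$

Each band has $N=\binom{R+D}{R}$ unknown coefficients. We write $\mathbf g_r$ for the coefficient of $s_r$. The model of [1] is the case $\tilde f(\mathbf s)=\widetilde{\mathbf C}\mathbf s$.

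A *solution* is any real $(\mathbf A^*,\mathbf B^*,\mathbf C^*,f^*)$ of the same sizes, with $\deg f^*\le D$, that produces the same two images.

**Definition II.1.** *The scene is* recovered *if every solution satisfies, for some scaled permutation matrix $\mathbf\Lambda$,*

$$\mathbf s^*(e)=\mathbf\Lambda\mathbf s(e)\ \text{ for all }e,\qquad \mathbf C^*\mathbf\Lambda=\mathbf C,\qquad f^*\circ\mathbf\Lambda=f .$$

In that case every solution gives the true SRI, and gives the materials up to order and scale. Non-negativity constraints only remove solutions, so we do not impose them.

**Definition II.2.** *The map $f$ is* separating *if one of the following holds.*

*(S1) For each $r$, the vector $\mathbf g_r$ is nonzero and no other nonzero coefficient $\mathbf g_\alpha$ is parallel to it.*

*(S2) $D\ge2$, and some band $\phi$ of $f$ has $N$ nonzero coefficients and pairwise distinct ratios $\partial_r\partial_{r'}\phi(0)/(\partial_r\phi(0)\,\partial_{r'}\phi(0))$, $r\le r'$.*

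When $K_M\ge2$, (S1) holds for generic linear maps and for generic maps with any prescribed set of further monomials. When $D\ge2$, (S2) holds for generic $f$, even with one band.

If $f$ is separating and $f\circ\mathbf\Lambda=f$ for a scaled permutation matrix, then $\mathbf\Lambda$ is the identity. This follows by comparing the linear terms under (S1), and the linear and quadratic terms under (S2).

## III. Recoverability analysis

### A. Main results

**Theorem III.1.** *Let $2\le m\le\min(K_M,R)$. Let $f$ satisfy (S1), and suppose that any $m$ of $\mathbf g_1,\dots,\mathbf g_R$ are linearly independent. Put $I_0=I-mN-1$ and $J_0=J-mN-1$. If*

$$L\le\min(I_0,J_0)\quad\text{and}\quad\min\left\{R,\ \left\lceil\frac{RL}{I_0}\right\rceil+\left\lceil\frac{RL}{J_0}\right\rceil\right\}\le m, \tag{4}$$

*then the scene is recovered for every $\mathbf C$ and almost all $(\mathbf A,\mathbf B)$.*

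**Theorem III.2.** *Fix $R$, $K\ge R$, $K_M\ge1$ and $\varepsilon\in(0,1)$, and put $m=\min(K_M,R)$. There is $n_0$ with the following property. Let $L,D\ge n_0$ and $\varepsilon\le I/J\le1/\varepsilon$. Then, for all $\mathbf P_1,\mathbf P_2$ of full row rank and almost all $(\mathbf A,\mathbf B,\mathbf C,f)$:*

*(a) The scene is recovered if*

$$RL\le(1-\varepsilon)\,m\min(I,J)\quad\text{and}\quad\max(N,I_HJ_H)+\frac{R\Delta}{m}\le(1-\varepsilon)IJ. \tag{5}$$

*(b) There are solutions arbitrarily close to the true one, with a different SRI, if*

$$N+\frac{R\Delta}{K_M}\ge(1+\varepsilon)IJ. \tag{6}$$

### B. From a dimension count to uniqueness

The first lemma is proved in Appendix A.

**Lemma III.3.** *Let $\mathbb A,\mathbb B\subset\mathbb C$ be linearly disjoint extensions of a field $\Bbbk$. Let each of $\mathbf a,\mathbf a^*\in\mathbb A^{RL}$ and $\mathbf b,\mathbf b^*\in\mathbb B^{RL}$ be generic over $\Bbbk$, and split each into $R$ blocks of length $L$. Put $s_r=\mathbf a_r^{\mathsf T}\mathbf b_r$ and $s_r^*=\mathbf a_r^{*\mathsf T}\mathbf b^*_r$. Let $f,f^*$ have degree at most $D$ and coefficients in $\Bbbk$, with $f$ separating. If $f(\mathbf s)=f^*(\mathbf s^*)$, then $\mathbf s^*=\mathbf\Lambda\mathbf s$ for a scaled permutation matrix $\mathbf\Lambda$ over $\Bbbk$.*

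The next lemma reduces recovery to an approximate dimension count on a subimage, which we call the *core*. Let $\vartheta$ be a list of $p$ spectral parameters, consisting of the coefficients of $f$ and, optionally, the entries of $\mathbf C$. Let $\mathbb K\subset\mathbb R$ be a countable field containing the entries of $\mathbf P_1,\mathbf P_2$. A *core observation* is a tuple that is polynomial over $\mathbb K$ in $\vartheta$ and the core abundances, and that takes the same value at every solution.

**Lemma III.4.** *Let $(\mathbf A,\mathbf B)$ be generic over $\mathbb K(f,\mathbf C)$. Let $f$ be separating, with any $m$ of $\mathbf g_1,\dots,\mathbf g_R$ independent, where $1\le m\le R$. Let $I_0,J_0,c$ be non-negative integers with*

$$RL\le m\min(I_0,J_0),\qquad c<\min(I-I_0,J-J_0).$$

*Suppose that every $I_0\times J_0$ core has a core observation $\mathbf d$ with*

$$\operatorname{trdeg}_{\mathbb K}\mathbf d\ \ge\ R\,\delta(I_0,J_0)+p-c .$$

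*Then the scene is recovered.*

*Proof.* Fix a solution and a core $\mathcal I\times\mathcal J$. Let $\mathbb F$ be generated over $\mathbb K(f,\mathbf C)$ by $\mathbf A(\mathcal I,:)$ and $\mathbf B(\mathcal J,:)$. This field contains $\mathbf d$.

*Step 1: the core of the solution is almost algebraic over $\mathbb F$.* Let $k_r$ and $l_r$ be the ranks of $\mathbf A_r^*(\mathcal I,:)$ and $\mathbf B_r^*(\mathcal J,:)$. Choose bases $\mathbf U_r,\mathbf V_r$ of their column spaces, each containing an identity submatrix, and write $\mathbf S_r^*(\mathcal I,\mathcal J)=\mathbf U_r\mathbf W_r\mathbf V_r^{\mathsf T}$.

Dropping the index $r$, these three matrices have $k(I_0-k)+l(J_0-l)+kl$ free entries. This is smaller than $\delta(I_0,J_0)$ by

$$(L-k)(I_0-L)+(L-l)(J_0-L)+(L-k)(L-l)+(k-l)^2\ \ge 0 .$$

Hence $\omega=(\vartheta^*,\mathbf U_r,\mathbf V_r,\mathbf W_r)_r$ has transcendence degree at most $R\delta(I_0,J_0)+p$ over $\mathbb K$. Since $\mathbb K(\omega)$ contains $\mathbf d$, we obtain $\operatorname{trdeg}_{\mathbb F}\omega\le c$. Let $\Bbbk$ be the algebraic closure of $\mathbb F(\omega)$ in $\mathbb C$.

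*Step 2: a generic pixel outside the core.* Take $c+1$ pixels in distinct rows outside $\mathcal I$ and distinct columns outside $\mathcal J$. The corresponding $2RL(c+1)$ entries of $\mathbf A,\mathbf B$ are generic over $\mathbb F$, and their transcendence degree drops by at most $c$ over $\Bbbk$. So for one of these pixels $(i,j)$, the rows $\mathbf a=\mathbf A(i,:)$ and $\mathbf b=\mathbf B(j,:)$ are jointly generic over $\Bbbk$.

The data $\mathbf y=\mathcal Y_M(i,\mathcal J,:)$ are polynomial in $\mathbf a$ over $\mathbb F$, with linear part $\sum_r(\mathbf B_r(\mathcal J,:)\mathbf a_r)\otimes\mathbf g_r$. This linear map is injective when the columns of the $\mathbf B_r(\mathcal J,:)$ are coordinate vectors chosen by Property 2. It is therefore injective for generic $\mathbf B$, and $\operatorname{trdeg}_\Bbbk\mathbf y=RL$.

On the other hand, $\mathbf y$ is polynomial over $\Bbbk$ in the $\sum_r l_r$ coordinates of the rows $\mathbf S_r^*(i,\mathcal J)$ in the bases $\mathbf V_r$. This forces $l_r=L$ for all $r$. We may thus refactor $\mathbf S^*_r$ so that $\mathbf B_r^*(\mathcal J,:)=\mathbf V_r$ and $\mathbf A_r^*(\mathcal I,:)=\mathbf U_r\mathbf W_r$, both with entries in $\Bbbk$.

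Now $\mathbf a^*=\mathbf A^*(i,:)$ has $RL$ entries, and $\Bbbk(\mathbf a^*)$ contains $\mathbf y$. So $\mathbf a^*$ is generic over $\Bbbk$ and algebraic over $\Bbbk(\mathbf y)\subset\Bbbk(\mathbf a)$. In the same way, $\mathbf b^*=\mathbf B^*(j,:)$ is generic over $\Bbbk$ and algebraic over $\Bbbk(\mathbf b)$. The fields $\mathbb A=\Bbbk(\mathbf a,\mathbf a^*)$ and $\mathbb B=\Bbbk(\mathbf b,\mathbf b^*)$ are therefore linearly disjoint over $\Bbbk$.

*Step 3: recovery of the core.* Lemma III.3 gives $\mathbf s^*(i,j)=\mathbf\Lambda\mathbf s(i,j)$. The entries of $\mathbf\Lambda$ lie in $\Bbbk$, and they are real because both vectors are. Permute and rescale the solution so that $\mathbf\Lambda$ is the identity. As $\mathbf s(i,j)$ is generic over $\Bbbk$, we get $f^*=f$.

The equality $\mathbf a_r^{*\mathsf T}\mathbf b_r^*=\mathbf a_r^{\mathsf T}\mathbf b_r$ gives two factorizations of one rank-$L$ element of $\mathbb A\otimes_\Bbbk\mathbb B$. Hence $\mathbf a_r^*=\mathbf H_r\mathbf a_r$ and $\mathbf b_r^*=\mathbf H_r^{-\mathsf T}\mathbf b_r$ for an invertible $\mathbf H_r$ over $\Bbbk$.

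The MSI equations on $\{i\}\times\mathcal J$ are now polynomial identities in $\mathbf a$. Their linear parts give $\mathbf B_r^*(\mathcal J,:)\mathbf H_r=\mathbf B_r(\mathcal J,:)$. The equations on $\mathcal I\times\{j\}$ similarly give $\mathbf A_r^*(\mathcal I,:)\mathbf H_r^{-\mathsf T}=\mathbf A_r(\mathcal I,:)$. Thus $\mathbf S_r^*=\mathbf S_r$ on the core.

*Step 4: the whole scene.* For each core we have found $\mathbf\Lambda$ such that the original solution satisfies $f^*\circ\mathbf\Lambda=f$, and $\mathbf s^*=\mathbf\Lambda\mathbf s$ on that core. Since $f$ is separating, the first equality determines $\mathbf\Lambda$. Every pixel lies in some core, so the second holds everywhere.

Finally, the matrices $\mathbf P_1\mathbf S_r\mathbf P_2^{\mathsf T}$ are generically independent, because $I_HJ_H\ge R$ allows them to be distinct matrix units (this condition was noted in [4]). Then (2) gives $\mathbf C^*\mathbf\Lambda=\mathbf C$. □

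### C. Proof of Theorem III.1

For $\mathbf Q$ in a Zariski-dense subset of $\mathbb Q^{m\times K_M}$, the map $\mathbf Qf$ inherits both hypotheses on $f$, because $m\ge2$. We apply Lemma III.4 to the $m$-band MSI defined by $\mathbf Qf$. Take $\mathbb K=\mathbb Q(\mathbf P_1,\mathbf P_2,f)$, take $p=c=mN$, and let $\mathbf d$ be this MSI on the core. Condition (4) implies $RL\le m\min(I_0,J_0)$.

It remains to show that $\mathbf d$ has transcendence degree $R\delta(I_0,J_0)$. For tangent matrices $\mathbf M_r\in T(\mathcal A_r,\mathcal B_r)$ on the core, write $\boldsymbol\mu(e)=(\mathbf M_1(e),\dots,\mathbf M_R(e))$. We need the equations $\mathbf Q\nabla f(\mathbf s(e))\boldsymbol\mu(e)=0$, over all core pixels, to have only the zero solution.

By Property 3, we may take $\mathbf S_r=0$, with coordinate subspaces $\mathcal A_r,\mathcal B_r$ chosen by Property 2. Then $\mathbf M_r$ is supported on $L$ rows and $L$ columns. By (4), each pixel lies in at most $m$ of these supports. Its equation reads $\sum_r\mathbf M_r(e)\mathbf Q\mathbf g_r=0$, and so $\boldsymbol\mu(e)=0$.

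Lemma III.4 now recovers the abundances, $\mathbf C$ and $\mathbf Qf$. The matrix $\mathbf\Lambda$ is determined by the abundances, so it does not depend on $\mathbf Q$. Varying $\mathbf Q$ gives $f^*\circ\mathbf\Lambda=f$. □

### D. Proof of Theorem III.2

We will use some pixels to determine the abundances and the others to determine $f$. The next lemma, proved in Appendix B, makes the first group nearly as small as possible. It allows any $0\le I_H\le I$ and $0\le J_H\le J$, and any $L\ge1$.

**Lemma III.5.** *Let $m\le R$ divide $L$. Suppose that $RL\le m\min(I,J)$ and $R\Delta\le m(IJ-I_HJ_H)$. Let $\mathcal H=[I_H]\times[J_H]$, and let $T$ be the tangent space at a generic $I\times J$ matrix of rank $L$. There are sets of pixels $E_1,\dots,E_R$ such that:*

1. *each pixel lies in at most $m$ of them;*
2. *for each $r$, no nonzero element of $T$ vanishes on $\mathcal H\cup E_r$;*
3. *$|\bigcup_rE_r|\le R\Delta/m+\max(I,J)$.*

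Put $n=\min(I,J)\ge n_0$. We first choose a large constant $t$, and then $n_0$. Constants in $O(\cdot)$ depend on $R,K,K_M,\varepsilon$, and those in $O_t(\cdot)$ may also depend on $t$. Set

$$w=\lfloor(n/t)^{1/R}\rfloor,\qquad q=w^R\in[n/(2t),\,n/t].$$

*Tiles and cubes.* A *strip* is a set of $q$ rows or $q$ columns, labeled by $\{0,\dots,w-1\}^R$. Let $\boldsymbol\xi_r\in\mathbb R^q$ list the $r$-th coordinates of the labels. A *tile* is the product of a row strip and a column strip. A *cube* is a set $\mathbf z+\{0,\dots,w^2-1\}^R$ with $\mathbf z\in w^2\mathbb N^R$. A tile *carries* this cube if, on the tile,

$$\mathbf S_r=z_r\mathbf 1\mathbf 1^{\mathsf T}+\boldsymbol\xi_r\mathbf 1^{\mathsf T}+w\,\mathbf 1\boldsymbol\xi_r^{\mathsf T},\qquad r\in[R]. \tag{7}$$

Its abundance vectors then run through the cube exactly once.

Let $\mathcal P_D=\{\alpha\in\mathbb N^R:|\alpha|\le D\}$. By Newton's interpolation formula, evaluation on these $N$ points is a bijection from the scalar polynomials of degree at most $D$ to $\mathbb R^N$.

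A cube that meets both $\mathcal P_D$ and its complement lies in $\mathcal P_{D+Rw^2}\setminus\mathcal P_{D-Rw^2}$. If $N=O(n^2)$, then $D=O(n^{2/R})$, and such cubes contain in total

$$O(n^2t^{-2/R})\ \text{ points.} \tag{8}$$

**Proof of (a).**

*Step 1: a coarse model.* Define

$$\hat I=\lfloor I/q\rfloor-2,\qquad \hat I_H=(\lfloor I_H/q\rfloor-3)_+,\qquad \hat L=m\lceil L/(mq)\rceil,$$

and define $\hat J,\hat J_H$ likewise. Multiplied by $q$, these numbers differ from the original ones by $O(n/t)$. For large $t$, condition (5) therefore gives

$$R(\hat L+1)\le m\min(\hat I,\hat J) \tag{9}$$

and the hypotheses of Lemma III.5 for the coarse sizes. We obtain sets $\hat E_r$ for generic $\hat L$-dimensional spaces $\hat{\mathcal A},\hat{\mathcal B}$. By (5) and (8), the coarse pixels outside $\bigcup_r\hat E_r$ are at least as numerous as the cubes that meet $\mathcal P_D$.

*Step 2: the core.* The core has $\hat I$ strips of *main rows* and some *probe rows*. For material $r$, consider the $2\hat I$ vectors that equal $\mathbf 1$ or $\boldsymbol\xi_r$ on one row strip and vanish on the others. Call them the *special vectors* of $r$.

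There is one probe row for each triple $(r,\mathbf u,\Sigma)$, where $\mathbf u$ is a special vector of $r$ and $\Sigma$ is a set of $\hat L+1$ column strips. We extend $\mathbf u$ by one on the probe rows $(r,\mathbf u,\cdot)$ and by zero on all other probe rows. Main columns, probe columns and their special vectors $\mathbf v$ are defined symmetrically.

There are $O_t(1)$ probe lines. The core size $I_0\times J_0$ thus satisfies $q\le I-I_0\le3q$ and $q\le J-J_0\le 3q$. By (9), $RL\le m\min(I_0,J_0)$.

Now take any subimage of this size as the core. The combinations of rows of $\mathbf P_1$ that are supported on the core rows form a space of dimension at least $I_H-3q$. Choose $q\hat I_H$ of them over $\mathbb K=\mathbb Q(\mathbf P_1,\mathbf P_2)$, forming a matrix $\bar{\mathbf P}_1$ with an identity submatrix. Label the core rows so that this submatrix occupies the first $\hat I_H$ strips. Construct $\bar{\mathbf P}_2$ in the same way. Let $\mathcal H$ be the union of the leading $\hat I_H\times\hat J_H$ tiles.

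Let $\mathbf d$ consist of the MSI on the core and of $\sum_r(\bar{\mathbf P}_1\mathbf S_r\bar{\mathbf P}_2^{\mathsf T})\otimes\mathbf c_r$, which is a linear function of the HSI. Since $\mathbf C$ has full column rank, the kernel of the differential of $\mathbf d$ at fixed $\mathbf C$ is given by

$$h(\mathbf s(e))+\nabla f(\mathbf s(e))\boldsymbol\mu(e)=0\ \text{ for all core pixels }e,\qquad \bar{\mathbf P}_1\mathbf M_r\bar{\mathbf P}_2^{\mathsf T}=0\ \text{ for all }r. \tag{10}$$

Here $h$ is a polynomial map of degree at most $D$, and $\mathbf M_r\in T(\mathcal A_r,\mathcal B_r)$.

We will show that (10) generically has a solution space of dimension $O_t(w)$. Lemma III.4 then applies with $p=K_MN+KR$ and $c=KR+O_t(w)$. Indeed, $c<q=w^R$ for large $n_0$, and a generic $f$ satisfies (S2) and the independence hypothesis. By Property 3, one example with this dimension suffices.

*Step 3: the subspaces.* Let $E_r$ contain the tiles indexed by $\hat E_r$. We add pixels on the probe lines as follows. For a probe row $(r,\mathbf u,\Sigma)$, Property 2 and (9) give sets $\Sigma_1,\dots,\Sigma_R$ of $\hat L+1$ column strips, with $\Sigma_r=\Sigma$, that use each strip at most $m$ times. For each $r'$, put the pixels of this row that lie in $\Sigma_{r'}$ into $E_{r'}$. Treat the probe columns symmetrically. Each pixel still lies in at most $m$ of the sets.

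Let $\mathcal A^0=\hat{\mathcal A}\otimes\mathbb R^q$, extended by zero on the probe rows. Let $\mathcal A_r^+$ be spanned by $\mathcal A^0$ and the special vectors $\mathbf u$ of $r$. Define $\mathcal B^0$ and $\mathcal B_r^+$ likewise.

We claim that the $\mathbf M\in T(\mathcal A_r^+,\mathcal B_r^+)$ vanishing on $\mathcal H\cup E_r$ form a space of dimension $O_t(1)$. Write such a matrix as

$$\mathbf M=\mathbf M^0+\sum_{\mathbf u}\mathbf u\,\mathbf y_{\mathbf u}^{\mathsf T}+\sum_{\mathbf v}\mathbf x_{\mathbf v}\mathbf v^{\mathsf T},\qquad \mathbf M^0\in T(\mathcal A^0,\mathcal B^0).$$

Impose the $O_t(1)$ linear conditions that each $\mathbf x_{\mathbf v}$ vanishes on the probe rows and each $\mathbf y_{\mathbf u}$ on the probe columns. It is enough to deduce $\mathbf M=0$.

Row $(r,\mathbf u,\Sigma)$ of $\mathbf M$ lies in $\mathbf y_{\mathbf u}+\mathcal B^0$ and vanishes on $\Sigma$. So on any $\hat L+1$ strips, $\mathbf y_{\mathbf u}$ agrees with an element of $\mathcal B^0$. Any $\hat L$ strips determine such an element, and hence $\mathbf y_{\mathbf u}\in\mathcal B^0$. Similarly $\mathbf x_{\mathbf v}\in\mathcal A^0$. Therefore $\mathbf M\in T(\mathcal A^0,\mathcal B^0)$.

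Each probe row of $\mathbf M$ now lies in $\mathcal B^0$ and vanishes on $\hat L+1$ strips, so it is zero. The same holds for the probe columns. Fixing one position in every tile extracts from $\mathbf M$ an element of $T(\hat{\mathcal A},\hat{\mathcal B})$, which is zero by Lemma III.5. This proves the claim.

We next replace vanishing on $\mathcal H$ by the HSI equations. In $\mathcal A_r^+$, multiply the coordinates of the first $\hat I_H$ strips by $\lambda$. Do the same in $\mathcal B_r^+$ with the first $\hat J_H$ strips. In the unscaled coordinates, the map $\mathbf M\mapsto\lambda^{-2}\bar{\mathbf P}_1\mathbf M\bar{\mathbf P}_2^{\mathsf T}$ tends to the restriction to $\mathcal H$ as $\lambda\to\infty$. For large $\lambda$, the rescaled spaces therefore satisfy

$$\dim\{\mathbf M\in T(\mathcal A_r^+,\mathcal B_r^+):\ \mathbf M|_{E_r}=0,\ \bar{\mathbf P}_1\mathbf M\bar{\mathbf P}_2^{\mathsf T}=0\}=O_t(1). \tag{11}$$

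Call each strip and each probe line a *class*. A *cell* is the product of a row class and a column class. There are $O_t(1)$ cells, and each $E_r$ is a union of cells.

The rescaled $\mathcal A^0$ has a basis in which one vector is constant on each class, and so does the rescaled $\mathcal B^0$. Perturb these two vectors slightly to vectors $\mathbf u_0,\mathbf v_0$, still constant on classes, such that $\mathbf u_0\mathbf v_0^{\mathsf T}$ takes distinct values on distinct cells. Keep the other basis vectors and the rescaled special vectors fixed. A small enough perturbation preserves (11).

We have $\dim\mathcal A_r^+\ge q\hat L\ge L\ge2\hat I+1$ for large $n_0$. Choose an $L$-dimensional $\mathcal A_r\subset\mathcal A_r^+$ containing $\mathbf u_0$ and the rescaled special vectors of $r$. Choose $\mathcal B_r$ likewise. The bound (11) holds for these smaller spaces as well.

*Step 4: the abundances and the map.* We interpolate between two elements of $\mathcal A_r\otimes\mathcal B_r$. Put $\Gamma=\bigcup_rE_r$.

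The first is $\mathbf S_r^{(0)}=\mathbf u_0\mathbf v_0^{\mathsf T}$ for every $r$. It has one abundance vector per cell, and these vectors are distinct. Since $D\ge n_0$, Hermite interpolation lets us prescribe $\nabla f$ at all of them. For each cell, let the nonzero rows of $\nabla f$ be the coordinate vectors of the at most $m$ materials $r$ whose set $E_r$ contains the cell. By (11), $\mathbf S^{(0)}$ then has the following property.

(V) The equations $\nabla f(\mathbf s(e))\boldsymbol\mu(e)=0$ for $e\in\Gamma$, together with $\bar{\mathbf P}_1\mathbf M_r\bar{\mathbf P}_2^{\mathsf T}=0$ for all $r$, have a solution space of dimension $O_t(1)$.

The second, $\mathbf S_r^{(1)}$, is a combination of products $\mathbf u\mathbf v^{\mathsf T}$ of rescaled special vectors of $r$. By (7) and Step 1, we can make it zero on the tiles in $\Gamma$ and let the other tiles carry all the cubes that meet $\mathcal P_D$. Then $\mathbf S^{(1)}$ has the following property.

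(U) No nonzero polynomial of degree at most $D$ vanishes at all the abundance vectors.

Both properties are lower bounds on ranks. They therefore hold together for $\mathbf S_r=(1-\eta)\mathbf S_r^{(0)}+\eta\mathbf S_r^{(1)}$, for all but finitely many $\eta$.

For this choice, $\mathbf s(e)$ takes only $O_t(w)$ values on $\Gamma$. It is constant on each tile in $\Gamma$. On a probe line of material $r$, the maps $\mathbf S_{r'}^{(1)}$ with $r'\ne r$ vanish, and within each strip $\mathbf S_r^{(1)}$ is an affine function of $\boldsymbol\xi_r$.

Take a solution of (10) and require $h$ to vanish at these values. This costs $O_t(w)$ linear conditions. By (V), another $O_t(1)$ conditions force all $\mathbf M_r=0$. Then (U) gives $h=0$. So the solution space of (10) has dimension $O_t(w)$, which proves (a).

**Proof of (b).** Let $\varrho$ be the generic rank of the evaluation of scalar polynomials of degree at most $D$ at the $IJ$ abundance vectors. We claim that

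$$\varrho\ge\min(IJ,\ N-\varepsilon IJ/2). \tag{12}$$

If $N>2IJ$, lower the degree to the least one with $N\ge2IJ$. We may thus assume $N=O(n^2)$.

Cover the image by $\lceil I/q\rceil\lceil J/q\rceil$ tiles, which overhang it by $O(n^2/t)$ pixels. Let as many tiles as possible carry distinct cubes contained in $\mathcal P_D$, and set the others to zero. The resulting maps have rank at most $2\lceil J/q\rceil\le L$. Evaluations at distinct points of $\mathcal P_D$ are independent. If every tile receives a cube, the rank is $IJ$. Otherwise all the cubes are used, and (8) gives (12).

The tuples $(\mathbf M_r)$ of tangent matrices with $\mathbf P_1\mathbf M_r\mathbf P_2^{\mathsf T}=0$ form a space of dimension $R\Delta$. Their first-order effect on the MSI can be cancelled by a change of $f$ as soon as $K_M(IJ-\varrho)$ linear conditions hold. By (6), (12) and $\Delta>0$, this number is less than $R\Delta$.

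So, at fixed $\mathbf C$, the differential of the observations has a kernel vector that moves some $\mathbf S_r$. The differential has constant rank near a generic point. The constant rank theorem then gives a curve of solutions tangent to this vector. Since $\mathbf C$ has full column rank, the SRI varies along the curve. □

### E. Remarks

**Remark III.6.** *Condition (1), applied to a format $I_0\times J_0$, implies (4) with $m=\min(K_M,R)$. Indeed, with $a=\min(\lfloor I_0/L\rfloor,R)$ we have $\lceil RL/I_0\rceil\le\lceil R/a\rceil\le R-a+1$, and likewise for $J_0$. For $K_M<R$, both (1) and the conditions of [8] force $RL<2\max(I,J)$, whereas (4) allows $RL$ up to $\lfloor K_M/2\rfloor\min(I_0,J_0)$. The price of the unknown nonlinearity is the margin of $mN+1$ lines. If the map is known to be linear, [1] and [8] cover some formats that this margin excludes.*

**Remark III.7.** *For quadratic variability, (4) holds in the three formats used for image recovery in [1].*

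| Scene | $I\times J$ | $R$ | $L$ | $N$ | $m$ | $I_0\times J_0$ |
|---|---|---|---|---|---|---|
| Lake Tahoe | $100\times80$ | 3 | 20 | 10 | 3 | $69\times49$ |
| Ivanpah Playa | $80\times128$ | 4 | 18 | 15 | 4 | $19\times67$ |
| Indian Pines | $144\times144$ | 6 | 13 | 28 | 2 | $87\times87$ |

**Remark III.8.** *Let $K_M\le R$, and suppose that the parts of (5) not involving $N$ hold. Theorem III.2 then places the threshold at*

$$N=IJ-R\Delta/K_M,$$

*up to $\varepsilon IJ$, for every $\mathbf P_1,\mathbf P_2$. For example, take large square images, downsampling ratio 4, $L=I/10$ and $R=3$. The threshold is $0.85\,IJ$ coefficients per band with three bands, and $0.55\,IJ$ with one band. The model of [1] has three coefficients per band here.*

**Remark III.9.** *Apart from the factor $1-\varepsilon$, the other two requirements in (5) are necessary for a guarantee that covers all $\mathbf P_1,\mathbf P_2$. Let these matrices select rows and columns, and fix $f$ and $\mathbf C$. The $R\Delta$ directions invisible in the HSI are then subject to at most $m(IJ-I_HJ_H)$ independent equations. An unselected column has $RL$ free parameters and at most $mI$ independent equations, and an unselected row has at most $mJ$. If any of these counts falls short, the constant rank argument gives solutions with a different SRI.*

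## IV. Conclusion

For generic abundance maps and noiseless data, the coupled LL1 model remains identifiable under unknown polynomial spectral variability, although the MSI need no longer have low rank. Theorem III.1 gives explicit finite-size conditions. Theorem III.2 gives, for generic maps of large degree, large rank and $K_M\le R$, the asymptotic number of coefficients that the variability may have.

Three questions remain open. For $K_M>R$, the threshold is only located between $IJ-\Delta$ and $IJ-R\Delta/K_M$. We do not know whether Theorem III.2 holds for small $L$ or $D$. Finally, the results concern uniqueness, and provide neither an algorithm nor a bound under noise.

## Appendix A: Proof of Lemma III.3

Let $\mathbb A_\alpha$ be the $\Bbbk$-span of the monomials in $\mathbf a$ that have degree $\alpha_r$ in $\mathbf a_r$ for each $r$. Define $\mathbb B_\alpha,\mathbb A^*_\alpha,\mathbb B^*_\alpha$ similarly. Each of the four families has a direct sum. The dimension of these spaces is $1$ for $\alpha=0$, is $L$ for $|\alpha|=1$, and exceeds $L$ for $|\alpha|\ge2$, because $L\ge2$.

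By the multinomial theorem, $\mathbf s^\alpha\in\mathbb A_\alpha\otimes\mathbb B_\alpha$ is diagonal in the monomial bases, with nonzero diagonal. The same holds for the starred quantities. By linear disjointness, $f(\mathbf s)=f^*(\mathbf s^*)$ is an identity in $\mathbb A\otimes\mathbb B\otimes\Bbbk^{K_M}$.

*Case (S1).* Contracting with all linear forms on $\mathbb B$ gives

$$\bigoplus_\alpha\mathbb A_\alpha\otimes\mathbf g_\alpha=\bigoplus_\alpha\mathbb A_\alpha^*\otimes\mathbf g_\alpha^* .$$

Consider the $x\in\mathbb A$ for which $x\otimes\mathbf g_r$ lies in this space. By (S1) and the left side, they form the $L$-dimensional span of the entries of $\mathbf a_r$. By the right side, they form the sum of the $\mathbb A^*_\alpha$ with $\mathbf g^*_\alpha$ nonzero and parallel to $\mathbf g_r$.

Comparing dimensions, there is exactly one such $\alpha$, and it is the exponent of a single variable $s^*_{\pi(r)}$. The map $\pi$ is injective because the $\mathbf g_r$ are pairwise non-parallel. Thus $\mathbf a^*_{\pi(r)}$ is linear in $\mathbf a_r$. By symmetry, $\mathbf b^*_{\pi(r)}$ is linear in $\mathbf b_r$. The terms bilinear in $(\mathbf a_r,\mathbf b_r)$ now give $s_r\mathbf g_r=s^*_{\pi(r)}\mathbf g^*_{\pi(r)}$, as required.

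*Case (S2).* Use only the band $\phi$ and the corresponding band $\phi^*$ of $f^*$. The same contraction shows that the polynomials of degree at most $D$ in $\mathbf a$ form the sum of the $\mathbb A_\alpha^*$ over the support of $\phi^*$. By dimension, all coefficients of $\phi^*$ are nonzero.

Each entry of $\mathbf a^*$, and its $D$-th power, is therefore a polynomial of degree at most $D$ in $\mathbf a$. So $\mathbf a^*$ is affine in $\mathbf a$, and likewise for $\mathbf b^*$. Write $\mathbf a^*=\mathbf F\mathbf a+\mathbf x$ and $\mathbf b^*=\mathbf G\mathbf b+\mathbf y$. Genericity makes $\mathbf F$ and $\mathbf G$ invertible.

The part of bidegree $(D,D-1)$ in $(\mathbf a,\mathbf b)$ of $\phi^*(\mathbf s^*)$ must vanish. Setting all blocks of $\mathbf F\mathbf a$ but the $r$-th to zero, this part becomes a nonzero multiple of

$$\big((\mathbf F\mathbf a)_r^{\mathsf T}(\mathbf G\mathbf b)_r\big)^{D-1}\,(\mathbf F\mathbf a)_r^{\mathsf T}\mathbf y_r .$$

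Hence $\mathbf y=0$. By symmetry, $\mathbf x=0$.

Rescale the blocks of $\mathbf b$ and $\mathbf b^*$ so that all linear coefficients of $\phi$ and $\phi^*$ equal one. The bilinear terms give $\mathbf F^{\mathsf T}\mathbf G=\mathbf I$. Let $\mathbf\Pi_r$ be the projection onto block $r$, and put $\mathbf\Pi_r^*=\mathbf G^{-1}\mathbf\Pi_r\mathbf G$. Then $s_r=\mathbf a^{\mathsf T}\mathbf\Pi_r\mathbf b$ and $s_r^*=\mathbf a^{\mathsf T}\mathbf\Pi_r^*\mathbf b$. The terms of bidegree $(2,2)$ give

$$\sum_{r,r'}\partial_r\partial_{r'}\phi(0)\,\mathbf\Pi_r\otimes\mathbf\Pi_{r'}=\sum_{r,r'}\partial_r\partial_{r'}\phi^*(0)\,\mathbf\Pi^*_r\otimes\mathbf\Pi^*_{r'}$$

as operators on symmetric tensors.

Let $V_r,V_r^*$ be the ranges of the projections. By (S2), the left side has $\binom{R+1}2$ distinct eigenvalues, and its eigenspaces are the symmetric products $V_rV_{r'}$. These must be the products $V^*_rV^*_{r'}$ in some order. A square has dimension $L(L+1)/2$ and a mixed product has dimension $L^2$, and these differ for $L\ge2$. So $V_r=V^*_{\pi(r)}$ for a permutation $\pi$. Hence $\mathbf\Pi_r=\mathbf\Pi^*_{\pi(r)}$ and $s_r=s^*_{\pi(r)}$. Undoing the rescaling completes the proof. □

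## Appendix B: Proof of Lemma III.5

We use Edmonds' theorem [17]: *a matroid on a finite set $G$, with rank function $\operatorname{rk}$, has $R$ disjoint bases if and only if $|U|\ge R(\operatorname{rk}G-\operatorname{rk}(G\setminus U))$ for all $U\subset G$.*

By symmetry, assume $I_H\le J_H$. Put $\ell=RL/m$ and

$$\sigma(a,b)=m(ab-I_HJ_H)-R\big(\delta(a,b)-\delta(I_H,J_H)\big).$$

Then $\sigma(I_H,J_H)=0$ and $\sigma(I,J)\ge0$. Adding a line of length $y$ raises $\delta$ by at least $\min(y,L)$. So a line of length at most $\ell$ cannot increase $\sigma$.

*A nearly tight subgrid.* Start from the format $(\ell,\ell)$ if $J_H\le\ell$, and from $(\max(L,I_H),J_H)$ otherwise. In both cases $\sigma\le0$ there. Add rows until there are $I$, and then columns until there are $J$. Every added line has length at least $\ell$ and raises $\delta$ by exactly $L$.

Let $(a,b)$ be the first format on this path with $\sigma\ge0$. Then

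$$0\le\sigma(a,b)\le m\max(I,J),\qquad \sigma(I_H,b)\le\sigma(a,b),\qquad \sigma(a,J_H)\le\sigma(a,b). \tag{13}$$

For the second statement, $\sigma(I_H,b)\le0$ if $I_H\le\ell$, and otherwise $(a,b)=(I_H,J_H)$. For the third, $\sigma(a,J_H)\le0$ if $J_H\le\ell$, and otherwise $(a,J_H)$ occurs on the path no later than $(a,b)$.

*Packing the subgrid.* Let $T_0$ consist of the restrictions to $[a]\times[b]$ of the elements of $T$ that vanish on $\mathcal H$. The entries indexed by $G=([a]\times[b])\setminus\mathcal H$ are linear forms on $T_0$, and they define a matroid. The number $\nu(U)=\operatorname{rk}G-\operatorname{rk}(G\setminus U)$ is the dimension of the part of $T_0$ supported on $U$.

Replace each pixel by $m$ parallel copies. Edmonds' theorem then gives $R$ bases that use each pixel at most $m$ times, provided that $m|U|-R\nu(U)\ge0$ for all $U\subset G$.

This function of $U$ is submodular, so it has a unique largest minimizer. By genericity, it is invariant under the row and column permutations that preserve $[I_H]$ and $[J_H]$. That minimizer is therefore a union of the rectangles

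$$O_1=([a]\setminus[I_H])\times[J_H],\qquad O_2=[I_H]\times([b]\setminus[J_H]),\qquad O_3=G\setminus(O_1\cup O_2).$$

We check these unions.

- For $G$, $O_1\cup O_3$ and $O_2\cup O_3$, the function equals $\sigma(a,b)$, $\sigma(a,b)-\sigma(I_H,b)$ and $\sigma(a,b)-\sigma(a,J_H)$, respectively. These are non-negative by (13).
- On rectangles, $\nu(U)/|U|$ is nondecreasing in both side lengths, by Property 1(b). This settles each single $O_k$.
- It remains to treat $O_1\cup O_2$ when $O_3$ is a nonempty $x\times y$ rectangle. Since $O_3$ shares no line with $\mathcal H$, the restriction of $T_0$ to it has dimension $\delta(x,y)$. Thus $\nu(O_1\cup O_2)=\nu(G)-\delta(x,y)$. The ratio $\delta(x,y)/(xy)$ is nonincreasing in both arguments. Applying this to $O_3$ and to $\mathcal H$ gives

$$\frac{\delta(x,y)}{xy}\ge\frac{\delta(a,b)}{ab}\ge\frac{\nu(G)}{|G|},\qquad\text{so}\qquad \nu(O_1\cup O_2)\le\frac{\nu(G)}{|G|}\,|O_1\cup O_2|\le\frac mR\,|O_1\cup O_2| .$$

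The bases therefore exist, and we put the $r$-th one into $E_r$.

*Extension to the full grid.* On each remaining line of the path, choose $\ell$ pixels. By Property 2, we can give $L$ of them to each $E_r$ while using each at most $m$ times. Property 1(c) then shows, line by line, that an element of $T$ vanishing on $\mathcal H\cup E_r$ is zero. The number of pixels used is at most

$$ab-I_HJ_H+\frac Rm\big(\delta(I,J)-\delta(a,b)\big)=\frac{R\Delta+\sigma(a,b)}m\le\frac{R\Delta}m+\max(I,J).\qquad\square$$
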